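# Sharp Perturbation Bounds for Supervised–Residual Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised–Residual Dimension Reduction (SRDR) joins a block Krylov subspace to the leading principal directions of its orthogonal complement. Its existing error bound divides by the smallest singular value of the Krylov matrix, which can be factorially small when the subspace is only polynomially sensitive. This paper gives a bound governed by two basis-free constants $\chi\le\kappa$. For a Krylov matrix of full column rank and any block size, the worst-case supervised error at Frobenius perturbation level $\varepsilon\le1/(8\kappa)$ lies between $4\chi\varepsilon/9$ and $4\chi\varepsilon/3$. For scalar and binary responses this range is optimal at every population pair, because a perturbation of size $50/\kappa$ causes an error of at least $1/2$. In that case $\kappa$ is equivalent to an explicit leave-one-out divided difference, with constants independent of the dimension, the order and the spectrum. The residual bound is also sharpened. Under polynomial eigenvalue decay, the results give consistency at orders growing as a power of the sample size, for any number of predictors.

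## 1 Introduction

Prediction from many correlated variables often begins by estimating a low-dimensional loading space. For principal component analysis, the accuracy of this step is well understood. The theorem of Davis and Kahan (1970) bounds the error by the covariance error divided by an eigengap, and this ratio has the correct order at every covariance matrix.

Partial least squares (PLS) uses a Krylov subspace in place of an eigenspace (Helland 1988). Its analysis commonly passes through the monomial Krylov matrix or an associated Gram matrix (Delaigle and Hall 2012; Castelli 2026). Such matrices are exponentially ill conditioned (Beckermann 2000), even when their column space is stable. Conjugate-gradient arguments avoid them, but concern the regression coefficient and not the loading space (Babii et al. 2024).

Numerical linear algebra provides more intrinsic results. Carpraux et al. (1996) derived first-order condition numbers of Krylov bases and subspaces; see also Sun (1996), Paige and Van Dooren (1999), and Malyshev and Sadkane (2005). The closest earlier result is that of Kuznetsov (1997), who treated sufficiently small finite perturbations through the condition number of the orthonormal basis. Finocchio and Krivobokova (2023) applied this theory to PLS, and their later framework takes a global Lipschitz constant of the projector as an input (Finocchio and Krivobokova 2025, Definition 3). Chen and Trogdon (2023) studied rounding errors in the Lanczos algorithm for regular spectra. None of these results appears to determine the best global constant, or the perturbation size at which a given Krylov subspace is lost.

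Zhong, Xu and Chen (2026) introduced SRDR, which adds residual principal directions to a block Krylov space. Their Theorem 3.5 bounds the supervised error through the monomial Krylov matrix. It then multiplies that error by the norm of the whole covariance to control the residual block.

The present paper improves both steps. The main device is feedback: adding to the covariance a matrix with range in the starting block leaves every Krylov space unchanged. This invariance is classical in control theory (Brunovský 1970). Here it cancels the large terms produced by eigenvectors that the Krylov space has almost captured. For one response feature, explicit rank-one constructions show that everything remaining is necessary. The outcome is a Krylov counterpart of the Davis–Kahan theorem that is sharp, up to absolute constants, at every instance.

## 2 Methods

### 2.1 Problem setup

Let $\Sigma\succeq0$ be the $p\times p$ predictor covariance, with orthonormal eigenpairs $(\lambda_i,u_i)$. Let $C\ne0$ be the $p\times q$ predictor–response cross-covariance. Their estimates are $\widehat\Sigma=\Sigma+E_\Sigma$ and $\widehat C=C+E_C$. Define

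$$
K_k=[C,\Sigma C,\ldots,\Sigma^{k-1}C],\qquad \mathcal S_k=\operatorname{col}(K_k),\qquad \mathcal S_0=\{0\}.
$$

The supervised space is $\mathcal S=\mathcal S_a$, with dimension $d<p$ and orthogonal projector $\Pi$. The **full-rank case** is $d=aq$.

Let $\theta_1\ge\cdots\ge\theta_{p-d}$ be the eigenvalues of the compression of $\Sigma$ to $\mathcal S^\perp$. For $1\le b<p-d$, let $P_{\rm res}$ project onto its leading $b$ eigenvectors, and put

$$
P=\Pi+P_{\rm res},\qquad \delta_{\rm res}=\theta_b-\theta_{b+1}.
$$

Hats denote sample versions. In particular, $\widehat{\mathcal S}$ is the exact column space of $\widehat K_a$. An unmarked norm is the Euclidean or operator norm.

### 2.2 Linearization with feedback

For $(v,z)\in\mathbb R^p\times\mathbb R^q$, write

$$
N(v,z)=\Sigma v+Cz,\qquad J(v,z)=v.
$$

The map $N$ sends $\mathcal S_{k-1}\times\mathbb R^q$ onto $\mathcal S_k$. Choose nested subspaces $\mathcal U_k\subseteq\mathcal S_{k-1}\times\mathbb R^q$ that it maps bijectively onto $\mathcal S_k$, and restrict $N$ and $J$ to $\mathcal U=\mathcal U_a$. In the full-rank case, necessarily $\mathcal U_k=\mathcal S_{k-1}\times\mathbb R^q$.

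Since $JN^{-1}$ maps $\mathcal S_k$ into $\mathcal S_{k-1}$, it is nilpotent. Hence

$$
R(\lambda)=(N-\lambda J)^{-1}:\mathcal S\to\mathcal U
$$

exists for every real $\lambda$.

Given $G=[G_1,G_0]\in\mathbb R^{p\times(p+q)}$ and a feedback $F:\mathcal U\to\mathbb R^q$, consider the following equation for $T:\mathcal S\to\mathbb R^p$:

$$
TN-\Sigma TJ=G+CF\quad\text{on }\mathcal U. \tag{1}
$$

Multiplication by each $u_i^\top$ shows that its unique solution is $T=\mathcal T(G+CF)$, where

$$
\mathcal T(G)=\sum_i u_iu_i^\top G\,R(\lambda_i).
$$

For $*\in\{\mathrm{op},\mathrm F\}$, set $|G|_*=\max(\|G_1\|_*,\|G_0\|_*)$ and define

$$
\chi_*=\max_{|G|_*\le1}\|(I-\Pi)\mathcal T(G)\|,\qquad
\kappa_*=\sup_{|G|_*\le1}\min_F\big\{\|\mathcal T(G+CF)\|+\|F\|\big\}.
$$

The first is a first-order subspace condition number of the kind studied by Carpraux et al. (1996). The second controls the range over which first-order theory holds.

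### 2.3 A closed form for one response feature

For a unit eigenpair $(\lambda,u)$ of $\Sigma$, put

$$
R^\circ(\lambda,u)=\operatorname{diag}(I-uu^\top,I_q)\,R(\lambda),\qquad
\mu=\max_{(\lambda,u)}\|R^\circ(\lambda,u)\|.
$$

Suppose $q=1$ and $d=a$, and write $C=c$. For a polynomial $f$ of degree below $a$, let $f[\lambda,x]=\{f(x)-f(\lambda)\}/(x-\lambda)$. Then

$$
R(\lambda)f(\Sigma)c=\big(f[\lambda,\Sigma]c,\ f(\lambda)\big).
$$

Consequently $\max(\mu_\Sigma,\mu_C)\le\mu\le\mu_\Sigma+\mu_C$, where

$$
\mu_\Sigma=\max\|(I-uu^\top)f[\lambda,\Sigma]c\|,\qquad \mu_C=\max|f(\lambda)|. \tag{2}
$$

Both maxima run over unit eigenpairs and over $\deg f<a$ with $\|f(\Sigma)c\|=1$. The projection in (2) deletes the single term $(u^\top c)f'(\lambda)u$. Section 4.1 shows that this term can be factorially larger than all the others.

## 3 Theoretical and Computational Properties

### 3.1 Perturbation of the supervised space

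The first result allows any block size and any rank. It does not require $E_\Sigma$ to be symmetric.

**Theorem 3.1 (Supervised-space error).** *Fix $*\in\{\mathrm{op},\mathrm F\}$. Suppose $|[E_\Sigma,E_C]|_*\le\varepsilon$, and put $t=\kappa_*\varepsilon$. Then $\chi_*\le\kappa_*$ and*

$$
\|(I-\widehat\Pi)\Pi\|\le2\kappa_*\varepsilon. \tag{3}
$$

*If $t<1/2$, then $\widehat{\mathcal S}$ contains the graph of a map $Z:\mathcal S\to\mathcal S^\perp$ satisfying*

$$
\|(I-\widehat\Pi)\Pi\|\le\|Z\|\le\frac{\chi_*\varepsilon}{1-2t},\qquad
\big\|Z-(I-\Pi)\mathcal T([E_\Sigma,E_C])\big\|\le\frac{2t}{1-2t}\,\chi_*\varepsilon. \tag{4}
$$

*If $\dim\widehat{\mathcal S}\le d$, as is automatic in the full-rank case, then $\|(I-\widehat\Pi)\Pi\|=\|\widehat\Pi-\Pi\|$.*

In the full-rank case, preservation of the rank is thus a conclusion when $t<1/2$. The remainder in (4) is small relative to $\chi_*\varepsilon$ even when $\chi_*$ is much smaller than $\kappa_*$. The proof is in Appendix A.1.

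### 3.2 Optimality at every population pair

Assume the full-rank case. Define the worst-case error and the breakdown radius by

$$
\omega(\varepsilon)=\sup\big\{\|\widehat\Pi-\Pi\|:\ E_\Sigma=E_\Sigma^\top,\ |[E_\Sigma,E_C]|_{\rm F}\le\varepsilon,\ \operatorname{rank}\widehat K_a=aq\big\},
$$

$$
\varepsilon_{\rm br}=\inf\{\varepsilon:\omega(\varepsilon)\ge1/2\}.
$$

The rank condition prevents the lower bounds from exploiting a loss of dimension. Let $\sigma_i=\|(I-\Pi)u_i\|$ and $\sigma_{\min}=\min_i\sigma_i$.

**Theorem 3.2 (Exact error order and breakdown radius).** *Suppose $d=aq<p$.*

*(i) For every $q$ and every $0<\varepsilon\le1/(8\kappa_{\rm F})$,*

$$
\tfrac49\chi_{\rm F}\,\varepsilon\le\omega(\varepsilon)\le\tfrac43\chi_{\rm F}\,\varepsilon.
$$

*(ii) If $q=1$, then*

$$
\frac1{4\kappa_{\rm F}}\le\varepsilon_{\rm br}<\frac{50}{\kappa_{\rm F}},\qquad
\frac{\mu}{52}\le\kappa_{\rm F}\le70\mu.
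$$

*In particular, the best global constant $\sup_{\varepsilon>0}\omega(\varepsilon)/\varepsilon$ lies between $\kappa_{\rm F}/100$ and $2\kappa_{\rm F}$.*

*(iii) For every $q$, if $\sigma_{\min}>0$, then $1/(4\kappa_{\rm F})\le\varepsilon_{\rm br}\le2/(\sigma_{\min}^2\kappa_{\rm F})$.*

Rescaling $C$ and $\widehat C$ by a common factor changes neither space, so the two error levels can be separated.

**Corollary 3.3 (Scalar and binary responses).** *Suppose $q=1$ and $d=a<p$. For $\varepsilon_\Sigma,\varepsilon_C>0$, put $\xi=\mu_\Sigma\varepsilon_\Sigma+\mu_C\varepsilon_C$. Every perturbation with $\|E_\Sigma\|_{\rm F}\le\varepsilon_\Sigma$ and $\|E_C\|\le\varepsilon_C$ satisfies*

$$
\|\widehat\Pi-\Pi\|\le140\,\xi.
$$

*If $\xi\ge38$, some such perturbation is symmetric, preserves the rank, and has $\|\widehat\Pi-\Pi\|\ge1/2$. Under the weaker assumption $\|E_\Sigma\|\le\varepsilon_\Sigma$, the upper bound is $140\sqrt a\,\xi$.*

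The proofs are in Appendices A.2–A.4. A perturbation attaining the lower bound may make $\widehat\Sigma$ indefinite. Adding $\varepsilon_\Sigma I$ restores positive semidefiniteness, leaves $\widehat\Pi$ unchanged, and keeps the operator-norm error at most $2\varepsilon_\Sigma$.

*Remark 3.4 (Computation).* When $q=1$, the identity $\|R^\circ x\|^2=\|Rx\|^2-(u^\top JRx)^2$ reduces the evaluation of $\mu$ to one $a\times a$ symmetric eigenproblem per eigenvalue of $\Sigma$. At a repeated eigenvalue the maximizing $u$ may be taken orthogonal to $\mathcal S$.

### 3.3 Perturbation of the full loading space

The supervised error reaches the residual block only through the coupling between the two blocks. Define

$$
\beta=\|(I-\Pi)\Sigma\Pi\|,\qquad \widehat\beta=\|(I-\widehat\Pi)\widehat\Sigma\widehat\Pi\|.
$$

**Theorem 3.5 (Loading-space error).** *Let $\widehat\Sigma$ be symmetric, and let $\widehat\Pi$ be any orthogonal projector with $\|\widehat\Pi-\Pi\|\le\eta<1$. Put*

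$$
\Delta=\|E_\Sigma\|+(\beta+\widehat\beta)\eta.
$$

*If $\Delta<\frac12\delta_{\rm res}\sqrt{1-\eta^2}$, then $\widehat\theta_b>\max(\widehat\theta_{b+1},0)$ and*

$$
\max\big\{\|\widehat P_{\rm res}-P_{\rm res}\|,\ \|\widehat P-P\|\big\}
\le\left\{\eta^2+\left(\frac{2\Delta}{\delta_{\rm res}}\right)^2\right\}^{1/2}. \tag{5}
$$

Theorem 3.1 or Corollary 3.3 supplies $\eta$. The quantity $\widehat\beta$ is observable, and Appendix A.5 shows that $\widehat\beta\le\beta+\|E_\Sigma\|+\eta\|\Sigma\|$. Thus, apart from the coupling $\beta$, the size of $\Sigma$ enters only at second order.

For comparison, let $\varepsilon_\Sigma,\varepsilon_C>0$ bound the operator-norm errors. Let $L\ge\max(\|\Sigma\|,\|\widehat\Sigma\|)$, and let $\delta_{\rm sup}$ be the smallest nonzero singular value of $K_a$. Zhong et al. (2026) use

$$
\eta_{\rm sup}=\frac{2(A_a\varepsilon_C+B_a\varepsilon_\Sigma)}{\delta_{\rm sup}},\qquad
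\varepsilon_{\rm res}=\varepsilon_\Sigma+2\|\Sigma\|\eta_{\rm sup},
$$

where $A_a^2=\sum_{j=0}^{a-1}L^{2j}$ and $B_a^2=\|C\|^2\sum_{j=1}^{a-1}j^2L^{2j-2}$. Under rank stability and $\varepsilon_{\rm res}<\delta_{\rm res}/2$, they prove $\|\widehat P-P\|\le\eta_{\rm sup}+2\varepsilon_{\rm res}/\delta_{\rm res}$.

**Proposition 3.6 (Comparison).** *In the full-rank case, rescale $C$ so that $\varepsilon_C=\varepsilon_\Sigma=\varepsilon$. This leaves $\eta_{\rm sup}$ unchanged, and*

$$
2\kappa_{\rm op}\varepsilon\le\eta_{\rm sup}.
$$

*If $\varepsilon_{\rm res}<\delta_{\rm res}/2$, then Theorem 3.5 applies with $\eta=2\kappa_{\rm op}\varepsilon$, and the right side of (5) is at most $2\varepsilon_{\rm res}/\delta_{\rm res}$.*

The new bounds therefore imply all three earlier inequalities in the full-rank case, in the same norms and with no loss in constants.

## 4 Analytic Examples

### 4.1 Polynomial eigenvalue decay

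**Proposition 4.1.** *Let $q=1$, $\lambda_j=j^{-\alpha}$ and $|u_j^\top c|=j^{-\gamma}$, where $\alpha>1$ and $\gamma>(\alpha+1)/2$. Suppose $p\ge a+b+2$, and put $\nu=2(1+1/\alpha)(\alpha+\gamma+1)$. With constants depending only on $(\alpha,\gamma)$,*

$$
a^{\gamma-1/2}\lesssim\mu\lesssim a^\nu,\qquad \delta_{\rm sup}^{-1}\gtrsim\{(a-1)!\}^{\alpha}.
$$

*At least one of the budgets $b$ and $b+1$ has $\delta_{\rm res}\ge\frac12(a+b+2)^{-\alpha-1}$.*

Suppose the moments are estimated from $n$ independent, identically distributed observations, with bounded fourth moments for the predictor norm and the response feature. Chebyshev's inequality gives $|[E_\Sigma,E_C]|_{\rm F}=O_P(n^{-1/2})$, uniformly in $p$. Corollary 3.3 and Theorem 3.5 then yield

$$
\|\widehat\Pi-\Pi\|=O_P\!\left(\frac{a^\nu}{\sqrt n}\right),\qquad
\|\widehat P-P\|=O_P\!\left(\frac{a^\nu}{\delta_{\rm res}\sqrt n}\right).
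$$

For at least one of every two consecutive budgets, the whole loading space is therefore consistent when $(a+b)^{\nu+\alpha+1}=o(\sqrt n)$. By contrast, with $\varepsilon_C\asymp n^{-1/2}$, the condition $\eta_{\rm sup}<1$ forces $a=O(\log n/\log\log n)$. The exponent $\nu$ has not been optimized.

Feedback is essential here. For $a\ge2$ and $f(x)=\prod_{j<a}(x-\lambda_j)$, the derivative $f'(\lambda_1)=\prod_{j=2}^{a-1}(1-j^{-\alpha})$ stays bounded away from zero, while $\|f(\Sigma)c\|\lesssim\{(a-1)!\}^{-\alpha}$. Fixing $F=0$ in the definition of $\kappa_*$ would therefore give a factorially large constant.

### 4.2 Separation of the two constants

Take $a=2$, $\Sigma=\operatorname{diag}(0,0,1/s)$ and $c=(1,0,s)^\top$, with $0<s\le1$. Then $\mathcal S=\operatorname{span}(e_1,e_3)$ and $R(0)x=((x_3-sx_1)c,\ x_1)$. Hence $\chi_{\rm F}\le\sqrt2\|R(0)\|\le\sqrt{10}$.

Replacing $c$ by $e_1$ removes $e_3$ from the space, so (3) gives $\kappa_{\rm F}\ge1/(2s)$. The first-order subspace condition number therefore cannot determine the breakdown radius.

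### 4.3 Sharpness of the residual bound

Take $p=3$, $a=b=q=1$, $c=e_1$, and

$$
\Sigma=sI+\beta(e_1e_2^\top+e_2e_1^\top)+\delta e_2e_2^\top,
$$

with $s$ large. Then $\delta_{\rm res}=\delta$. Write $\eta=\sin\phi$ and choose

$$
\widehat c=e_1\cos\phi+e_3\sin\phi,\qquad w=-e_1\sin\phi+e_3\cos\phi,\qquad E_\Sigma=-\epsilon(e_2w^\top+we_2^\top).
$$

Then $\widehat\beta\le\beta$. In the basis $(e_2,w)$, the residual eigenvectors rotate through an angle $\psi$ with $\tan2\psi=2(\epsilon+\beta\eta)/\delta$. Comparing the normals of the two loading planes gives

$$
\|\widehat P-P\|^2=1-\cos^2\phi\cos^2\psi\ge\max(\eta^2,\sin^2\psi).
$$

Under the hypothesis of Theorem 3.5, $\tan2\psi<1$, so $\sin\psi\ge\frac13\tan2\psi\ge\Delta/(3\delta)$. Thus (5) is attained up to an absolute constant for all admissible $(\eta,\epsilon,\beta,\delta)$.

## 5 Discussion

For scalar and binary responses, the worst-case supervised error has order $\chi_{\rm F}\varepsilon$ up to a constant multiple of $1/\mu$, and order one beyond a larger multiple. For block responses, the first statement holds with radius $1/\kappa_{\rm F}$. The residual block inherits the supervised error through the coupling between the blocks.

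The optimality statements have limits. For $q>1$ the radius is determined only within a factor of order $\sigma_{\min}^{-2}$. For operator-norm perturbations, the two sides of Corollary 3.3 differ by a factor of order $\sqrt a$. The residual bound is sharp in its parameters but need not be sharp at each covariance. All lower bounds concern deterministic perturbations, and no statistical minimax claim is made.

Finally, Theorem 3.1 concerns the exact sample Krylov space. If singular directions of $\widehat K_a$ are discarded, Theorem 3.5 still applies, but the supervised error must also account for that truncation.

## Appendix A Technical results and proofs

### A.1 Proof of the supervised bound

**Lemma A.1.** *Suppose $\Phi:\mathcal S\to\mathbb R^p$ satisfies $\Phi N-\widehat\Sigma\Phi J=\widehat CF'$ on $\mathcal U$ for some $F'$. Then $\Phi\mathcal S_k\subseteq\widehat{\mathcal S}_k$ for $k\le a$. In particular, $(I+T)\mathcal S\subseteq\widehat{\mathcal S}$ whenever*

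$$
TN-\Sigma TJ-CF=[E_\Sigma,E_C]+E_\Sigma TJ+E_CF\quad\text{on }\mathcal U. \tag{6}
$$

*Proof.* The first claim follows by induction from

$$
\Phi\mathcal S_k=\Phi N\mathcal U_k\subseteq\widehat\Sigma\Phi\mathcal S_{k-1}+\operatorname{col}(\widehat C).
$$

Equation (6) is the hypothesis with $\Phi=I+T$ and $F'(v,z)=z+F(v,z)$. ∎

*Proof of Theorem 3.1.* With zero perturbation, Lemma A.1 gives

$$
(I-\Pi)\mathcal T(CF)=0\quad\text{for every }F. \tag{7}
$$

Hence $\chi_*\le\kappa_*$. Inequality (3) is trivial for $t\ge1/2$, so assume $t<1/2$.

Equation (6) is solved by iteration, following the Sylvester-equation approach of Stewart (1973) and Demmel and Kågström (1987). Set $G^{(0)}=[E_\Sigma,E_C]$. Given $G^{(m)}$, choose a solution $(T_m,F_m)$ of (1) with $\|T_m\|+\|F_m\|\le\kappa_*|G^{(m)}|_*$. Extend both maps by zero on the orthogonal complements of their domains, and put

$$
G^{(m+1)}=[E_\Sigma T_m,0]+E_CF_m.
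$$

Then $|G^{(m+1)}|_*\le t|G^{(m)}|_*$. The sums $G,T,F$ of the three sequences converge. They satisfy (1) and (6), together with

$$
|G|_*\le\frac{\varepsilon}{1-t},\qquad |G-G^{(0)}|_*\le\frac{t\varepsilon}{1-t},\qquad \|T\|\le\frac t{1-t}.
$$

Since $(I+T)\mathcal S\subseteq\widehat{\mathcal S}$, each unit vector of $\mathcal S$ lies within $\|T\|\le2t$ of $\widehat{\mathcal S}$. This proves (3).

On $\mathcal S$, the map $I+\Pi T$ has an inverse of norm at most $(1-t)/(1-2t)$. Thus $(I+T)\mathcal S$ is the graph of

$$
Z=(I-\Pi)T(I+\Pi T)^{-1}.
$$

By (7), $(I-\Pi)T=(I-\Pi)\mathcal T(G)$, which gives the bound on $\|Z\|$. Moreover,

$$
Z-(I-\Pi)\mathcal T(G^{(0)})=(I-\Pi)\mathcal T(G-G^{(0)})-Z\Pi T.
$$

The norm of the right side is at most

$$
\frac{t\chi_*\varepsilon}{1-t}\left(1+\frac1{1-2t}\right)=\frac{2t\chi_*\varepsilon}{1-2t}.
$$

Finally, if the dimensions agree, then $\|(I-\widehat\Pi)\Pi\|$ and $\|\widehat\Pi-\Pi\|$ both equal the sine of the largest principal angle. If $\dim\widehat{\mathcal S}<d$, both equal one. ∎

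### A.2 Destabilizing perturbations

Assume $d=aq<p$ in Appendices A.2–A.4.

**Lemma A.2 (Symmetrization).** *Any $E_\Sigma$ can be replaced by a symmetric $E'$ with $\|E'\|_{\rm F}\le\sqrt2\|E_\Sigma\|_{\rm F}$ without changing $\widehat{\mathcal S}_1,\ldots,\widehat{\mathcal S}_a$.*

*Proof.* Decompose $\mathbb R^p$ into the successive orthogonal increments of these spaces, followed by $\widehat{\mathcal S}_a^\perp$. Let $E_-$ be the strictly lower block-triangular part of $E_\Sigma$, and set $E'=E_-+E_-^\top$. Then $\|E'\|_{\rm F}=\sqrt2\|E_-\|_{\rm F}$.

The difference $E'-E_\Sigma$ is block upper triangular, so it maps each $\widehat{\mathcal S}_k$ into itself. The recursion $\widehat{\mathcal S}_{k+1}=\widehat{\mathcal S}_k+\widehat\Sigma\widehat{\mathcal S}_k$ is therefore unchanged. ∎

Let $\rho$ be the infimum of $\|[E_\Sigma,E_C]\|_{\rm F}$ over all perturbations, symmetric or not, with $\operatorname{rank}\widehat K_a=aq$ and $\|\widehat\Pi-\Pi\|\ge1/2$. Inequality (3) and Lemma A.2 give

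$$
\min(\rho,\varepsilon_{\rm br})\ge\frac1{4\kappa_{\rm F}},\qquad \varepsilon_{\rm br}\le\sqrt2\,\rho. \tag{8}
$$

Call $M>0$ **admissible** if the following hold for every $i$:

$$
\sigma_i^2\|R(\lambda_i)\|\le M, \tag{9}
$$

$$
\|y\|\le M\big\|[\Sigma-\lambda_iI,\ C]^\top y\big\|\quad\text{whenever }\|\Pi y\|\ge\|y\|/2. \tag{10}
$$

Condition (10) is the controllability test of Hautus (1969), in the quantitative form of Eising (1984), restricted to vectors near $\mathcal S$. The perturbation used for it below is Eising's.

**Lemma A.3.** *Both $2\mu$ and $1/\rho$ are admissible.*

*Proof.* Fix $i$ and omit the index. For $v\in\mathcal S$, $(u^\top v)^2\le(1-\sigma^2)\|v\|^2$. Therefore

$$
\|R^\circ\|\ge\sigma\|R\|. \tag{11}
$$

This gives (9) for $M=2\mu$. Also $[\Sigma-\lambda I,C]R^\circ x=x$ for $x\in\mathcal S$. Hence $\|\Pi y\|\le\mu\|[\Sigma-\lambda I,C]^\top y\|$, which gives (10) for $M=2\mu$.

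To prove (10) for $M=1/\rho$, take a unit $y$ with $\|\Pi y\|\ge1/2$ and set

$$
[E_\Sigma,E_C]=-yy^\top[\Sigma-\lambda I,C].
$$

Then $y^\top\widehat\Sigma=\lambda y^\top$ and $y^\top\widehat C=0$. Every pair satisfying these two constraints has $y\perp\widehat{\mathcal S}$, and hence error at least $1/2$.

Such pairs form an affine space. It contains a pair of Krylov rank $aq$, because the action on $y^\perp$ is arbitrary and $aq\le p-1$. The polynomial $\det(\widehat K_a^\top\widehat K_a)$ is therefore nonzero on a dense subset of that space. It follows that $\rho\le\|[\Sigma-\lambda I,C]^\top y\|$. In particular, $\rho$ is finite.

To prove (9) for $M=1/\rho$, assume $\sigma>0$. Let $x\in\mathcal S$ be a leading unit right singular vector of $R^\circ$, with its sign chosen so that $m=u^\top x\le0$. Put

$$
\tau=(\sigma^2+m^2)^{-1/2},\qquad \zeta=\frac{\tau R^\circ x}{\|R^\circ\|^2},\qquad [E_\Sigma,E_C]=u\zeta^\top.
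$$

The $\mathbb R^p$ component of $\zeta$ is orthogonal to $u$. Thus $E_\Sigma u=0$, and $\zeta^\top R=\zeta^\top R^\circ=\tau x^\top$ on $\mathcal S$. Consequently $T=\tau ux^\top$ and $F=0$ solve (6). By Lemma A.1, $\widehat{\mathcal S}$ contains

$$
(I+T)\mathcal S=(\mathcal S\cap x^\perp)\oplus\operatorname{span}\{(1+\tau m)x+\tau(I-\Pi)u\}.
$$

This space has dimension $aq$, so it equals $\widehat{\mathcal S}$.

Write $\tau m=-\cos\phi$ and $\tau\sigma=\sin\phi$, with $0<\phi\le\pi/2$. Since $\sin\phi\ge1-\cos\phi$, the last spanning vector makes an angle of at least $\pi/4$ with $\mathcal S$. By (11),

$$
\rho\le\|\zeta\|=\frac{\tau}{\|R^\circ\|}\le\frac1{\sigma^2\|R\|}.\qquad∎
$$

### A.3 Cancellation by feedback

The next lemma shows that, for $q=1$, the two mechanisms in Lemma A.3 account for all instability.

**Lemma A.4.** *If $q=1$ and $M$ is admissible, then $\mu\le13M$ and $\kappa_{\rm F}\le35M$.*

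*Proof.* Write $c_i=u_i^\top c$, $x_i=u_i^\top x$ and $R_i=R(\lambda_i)$. Let

$$
\mathcal I=\{i:\|R_i\|>4M\}.
$$

By (9), $\sigma_i<1/2$ for $i\in\mathcal I$.

*Step 1: the eigenvalues indexed by $\mathcal I$ are isolated.* The claim is

$$
|\lambda_i-\lambda_j|\ge\frac1{4M}\qquad(i\in\mathcal I,\ j\ne i). \tag{12}
$$

If $\sigma_j^2\ge1/2$, then $\|R_j\|\le2M$. The function $1/\|R(\lambda)\|$ is the smallest singular value of $N-\lambda J$ and is therefore 1-Lipschitz. This gives (12).

If $\sigma_j^2<1/2$, choose a unit $y\in\operatorname{span}(u_i,u_j)$ with $c^\top y=0$. Then $\|(I-\Pi)y\|^2\le\sigma_i^2+\sigma_j^2<3/4$, so (10) gives $1\le M|\lambda_i-\lambda_j|$.

*Step 2: their weights are bounded below.* Let $i\in\mathcal I$. Taking $y=u_i$ in (10) gives $|c_i|\ge1/M$. Define the pseudoinverse $\Gamma_i=(\Sigma-\lambda_iI)^+$ and the vector $w_i=\Gamma_ic/c_i$. By (12), $\|\Gamma_i\|\le4M$. The claim is

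$$
\|w_i\|\le8M. \tag{13}
$$

Suppose otherwise, and put $y=u_i-\Gamma_iw_i/\|w_i\|^2$. The subtracted vector is orthogonal to $u_i$ and has norm below $1/2$. The angles from $y$ to $u_i$ and from $u_i$ to $\mathcal S$ are thus both below $\pi/6$, so $\|\Pi y\|\ge\|y\|/2$.

Direct calculation gives $c^\top y=0$ and $\|(\Sigma-\lambda_iI)y\|=1/\|w_i\|$. Now (10) gives $1\le\|y\|<1/8$, a contradiction.

*Step 3: only one component of $R_i$ is large.* For $i\in\mathcal I$, put $D_i=JR_i$. The pair $R_ix=(D_ix,z)$ solves $(\Sigma-\lambda_iI)D_ix+cz=x$. Multiplying by $u_i^\top$ and by $\Gamma_i$ yields

$$
z=x_i/c_i,\qquad (I-u_iu_i^\top)D_ix=\Gamma_ix-x_iw_i. \tag{14}
$$

Hence $R_i^\circ=R^\circ(\lambda_i,u_i)$ has norm at most $\sqrt{12^2+1}\,M\le13M$. These eigenvalues are simple by (12), and every other eigenvalue has $\|R(\lambda)\|\le4M$. Therefore $\mu\le13M$.

*Step 4: feedback removes that component.* For $i\in\mathcal I$,

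$$
D_iN-\Sigma D_iJ=D_i(N-\lambda_iJ)-(\Sigma-\lambda_iI)D_iJ
=J-\Big(I-\frac{cu_i^\top}{c_i}\Big)J=c\,\frac{u_i^\top J}{c_i}.
$$

Let $|G|_{\rm F}\le1$ and $g_i=u_i^\top G_1u_i$, so that $\sum_ig_i^2\le1$. By the preceding identity,

$$
T=\mathcal T(G)-\sum_{i\in\mathcal I}g_iD_i,\qquad F=-\sum_{i\in\mathcal I}\frac{g_i}{c_i}u_i^\top J
$$

solve (1). Orthonormality of the $u_i$ gives $\|F\|\le M$.

For a unit $x\in\mathcal S$, substitute $R_ix=R_i^\circ x+(u_iu_i^\top D_ix,0)$ and use (14):

$$
Tx=\sum_{i\notin\mathcal I}u_iu_i^\top GR_ix+\sum_{i\in\mathcal I}u_iu_i^\top GR_i^\circ x
-\sum_{i\in\mathcal I}g_i\Gamma_ix+\sum_{i\in\mathcal I}g_ix_iw_i.
$$

The first two sums together have norm at most $13M\|G\|_{\rm F}\le13\sqrt2\,M$.

The matrix $\sum_{i\in\mathcal I}g_i\Gamma_i$ is diagonal in the eigenbasis. By (12), the $k$th nearest eigenvalue indexed by $\mathcal I$ on either side of $\lambda_j$ lies at distance at least $k/(4M)$. Its $j$th entry therefore satisfies

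$$
\Big|\sum_{i\in\mathcal I\setminus\{j\}}\frac{g_i}{\lambda_j-\lambda_i}\Big|
\le4M\Big(2\sum_{k\ge1}k^{-2}\Big)^{1/2}=\frac{4\pi M}{\sqrt3}.
$$

The last sum has norm at most $8M\sum_i|g_ix_i|\le8M$, by (13). Altogether,

$$
\|T\|+\|F\|\le\big(13\sqrt2+4\pi/\sqrt3+9\big)M<35M.\qquad∎
$$

### A.4 Proofs of optimality

*Proof of Theorem 3.2.* (i) The upper bound is (4) with $t\le1/8$. For the lower bound, let $G$ attain $\chi_{\rm F}$ and take $[E_\Sigma,E_C]=\varepsilon G/\sqrt2$. By (4), $\widehat{\mathcal S}$ is the graph of a map $Z$ with

$$
\frac{2\chi_{\rm F}\varepsilon}{3\sqrt2}\le\|Z\|\le\frac16.
$$

Hence $\|\widehat\Pi-\Pi\|=\|Z\|/(1+\|Z\|^2)^{1/2}\ge\frac49\chi_{\rm F}\varepsilon$. Lemma A.2 makes the perturbation symmetric while keeping its size at most $\varepsilon$.

(ii) Apply Lemma A.4 to both values in Lemma A.3. This gives

$$
\kappa_{\rm F}\le70\mu,\qquad \rho\le35/\kappa_{\rm F},\qquad \rho\le13/\mu. \tag{15}
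$$

Together with (8) and $35\sqrt2<50$, these prove the displayed inequalities. The bounds on the global constant follow from (3) and $\omega(50/\kappa_{\rm F})\ge1/2$.

(iii) Taking $F=0$ and using (9) with $M=1/\rho$ gives

$$
\kappa_{\rm F}\le\sqrt2\max_i\|R(\lambda_i)\|\le\frac{\sqrt2}{\rho\,\sigma_{\min}^2}.
$$

Now apply (8). ∎

*Proof of Corollary 3.3.* Multiply $c$ and $\widehat c$ by $\varepsilon_\Sigma/\varepsilon_C$. This leaves $\mu_\Sigma$ unchanged and divides $\mu_C$ by the same factor. Both error levels become $\varepsilon=\varepsilon_\Sigma$, and the rescaled $\mu$ satisfies $\xi/2\le\mu\varepsilon\le\xi$. The upper bound follows from (3) and (15).

If $\xi\ge38$, then $\varepsilon\ge19/\mu>\sqrt2\rho$, and Lemma A.2 gives the required perturbation.

Finally, (1) depends on $G_1$ only through $G_1\Pi$, and $\|G_1\Pi\|_{\rm F}\le\sqrt a\|G_1\|$. Hence $\kappa_{\rm op}\le\sqrt a\,\kappa_{\rm F}$, which gives the operator-norm statement. ∎

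### A.5 Residual perturbation and comparison

*Proof of Theorem 3.5.* The two projectors have equal rank because $\eta<1$. Let $Q$ and $\widehat Q$ be orthonormal bases of their ranges. Let $Q_\perp=[V,W]$ and $\widehat Q_\perp=[\widehat V,\widehat W]$ be ordered eigenbases of the residual compressions, where $V$ and $\widehat V$ have $b$ columns. Write $\Theta,\widehat\Theta$ for the diagonal eigenvalue matrices, and put $Y=\widehat Q_\perp^\top Q_\perp$. Then

$$
B:=\widehat\Theta Y-Y\Theta=\widehat Q_\perp^\top\big(E_\Sigma-\widehat\Sigma\widehat\Pi+\Pi\Sigma\big)Q_\perp.
$$

Since $\|\widehat\Pi Q_\perp\|\le\eta$ and $\|\widehat Q_\perp^\top\Pi\|\le\eta$, it follows that $\|B\|\le\Delta$.

The eigenvalues are compared by an argument of Bhatia et al. (1991). In the polar decomposition $Y=OS$, the positive factor satisfies $S\succeq\sqrt{1-\eta^2}\,I$. With $D=O^\top\widehat\Theta O-\Theta$,

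$$
DS+SD=O^\top B+B^\top O.
$$

Evaluate both quadratic forms at a unit eigenvector of $D$ whose eigenvalue has the largest modulus. This gives $\|D\|\le\Delta/\sqrt{1-\eta^2}<\delta_{\rm res}/2$. By Weyl's inequality,

$$
\widehat\theta_b>\theta_b-\delta_{\rm res}/2>\max(\widehat\theta_{b+1},0).
$$

Let $\Theta_1$ be the leading $b\times b$ block of $\Theta$, and let $\widehat\Theta_2$ be the complementary trailing block of $\widehat\Theta$. The lower-left block of $B$ is $B_{21}=\widehat\Theta_2\widehat W^\top V-\widehat W^\top V\Theta_1$. Therefore

$$
\widehat W^\top V=-\int_0^\infty e^{s\widehat\Theta_2}B_{21}e^{-s\Theta_1}\,ds,\qquad
\|\widehat W^\top V\|\le\frac{2\Delta}{\delta_{\rm res}}.
$$

Now $\|\widehat P-P\|=\|\widehat W^\top[Q,V]\|$ and $\|\widehat P_{\rm res}-P_{\rm res}\|=\|[\widehat Q,\widehat W]^\top V\|$. In each expression the block other than $\widehat W^\top V$ has norm at most $\eta$. This proves (5). ∎

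For the bound on $\widehat\beta$, put $\Sigma_0=\Sigma-\frac12\|\Sigma\|I$, so that $\|\Sigma_0\|\le\|\Sigma\|/2$. Replacing $\Sigma$ by $\Sigma_0$ changes neither coupling. Hence

$$
\widehat\beta\le\beta+\|E_\Sigma\|+\eta\|\Sigma\|,\qquad
\beta\le\tfrac12\|\Sigma\|,\qquad
\widehat\beta\le\tfrac12\|\Sigma\|+\|E_\Sigma\|. \tag{16}
$$

*Proof of Proposition 3.6.* Let $|G|_{\rm op}\le1$ and $F=0$. Equation (1) gives $TC=G_0$ and

$$
T\Sigma^{j+1}C=\Sigma T\Sigma^jC+G_1\Sigma^jC\qquad(0\le j\le a-2).
$$

By induction, $\|T\Sigma^jC\|\le L^j+jL^{j-1}\|C\|$. As in Lemma C.9 of Zhong et al. (2026), Minkowski's inequality gives $\|TK_a\|\le A_a+B_a$. Thus $\kappa_{\rm op}\le(A_a+B_a)/\delta_{\rm sup}$, which is the first claim.

By monotonicity, it suffices to prove the second claim with $\eta=\eta_{\rm sup}$. Since $\delta_{\rm res}\le\|\Sigma\|$, the hypothesis implies $\eta<1/4$ and $\varepsilon_\Sigma<\|\Sigma\|/2$. By (16),

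$$
\Delta\le\varepsilon_{\rm res}-\tfrac12\eta\|\Sigma\|<\tfrac12\|\Sigma\|.
$$

Consequently $\Delta/\sqrt{1-\eta^2}\le(1+\eta)\Delta\le\varepsilon_{\rm res}$, so Theorem 3.5 applies. The right side of (5) is at most $\eta+2\Delta/\delta_{\rm res}\le2\varepsilon_{\rm res}/\delta_{\rm res}$. ∎

### A.6 Proof for polynomial decay

*Proof of Proposition 4.1.* The eigenvalues are distinct and all weights are nonzero, so $d=a$. Also $\|c\|$ is bounded uniformly in $p$.

*Upper bound on $\mu$.* This uses the net argument of Ehlich and Zeller (1964); compare Chen and Trogdon (2023, Lemma 3.3). Put

$$
m=\lceil4\alpha a^2\rceil,\qquad \ell=\lceil m(4a^2)^{1/\alpha}\rceil.
$$

Let $\deg f<a$ and $\|f(\Sigma)c\|=1$. Then $|f(\lambda_j)|\le\ell^\gamma$ for $j\le\min(p,\ell)$.

If $p>\ell$, every point of $[0,\lambda_m]$ is within $\lambda_m/(4a^2)$ of one of $\lambda_m,\ldots,\lambda_\ell$. On that interval, Markov's polynomial inequality states that $\|f'\|_\infty\le2a^2\|f\|_\infty/\lambda_m$. Hence $\|f\|_\infty\le\ell^\gamma+\frac12\|f\|_\infty$, which gives

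$$
\|f\|_\infty\le2\ell^\gamma,\qquad \|f'\|_\infty\le\ell^{\alpha+\gamma}.
$$

In all cases, therefore, $\mu_C\le2\ell^\gamma$.

Now let $i<j$. If $i\ge\ell$, the derivative bound gives $|f[\lambda_i,\lambda_j]|\le\ell^{\alpha+\gamma}$. If $i<\ell$, then $\lambda_i-\lambda_j\ge\ell^{-\alpha-1}$, so $|f[\lambda_i,\lambda_j]|\le4\ell^{\alpha+\gamma+1}$. Only distinct indices occur in (2). Thus $\mu_\Sigma\le4\|c\|\ell^{\alpha+\gamma+1}$, and $\mu\lesssim a^\nu$.

*Lower bound on $\mu$.* Since $\sum_j\|\Pi u_j\|^2=a$ and $\|\Pi u_j\|\le\mu_Cj^{-\gamma}$,

$$
1\le\sum_{j\ge a}\|\Pi u_j\|^2\le\mu_C^2\sum_{j\ge a}j^{-2\gamma}\lesssim\mu_C^2a^{1-2\gamma}.
$$

*Krylov singular value.* The polynomial $f(x)=\prod_{j<a}(x-\lambda_j)$ is monic, so its coefficient vector has norm at least one. It vanishes at $\lambda_1,\ldots,\lambda_{a-1}$, and its modulus at every other eigenvalue is at most $\prod_{j<a}\lambda_j$. Therefore

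$$
\delta_{\rm sup}\le\|f(\Sigma)c\|\le\|c\|\{(a-1)!\}^{-\alpha}.
$$

*Residual gap.* Because $\Sigma\mathcal S_{a-1}\subseteq\mathcal S$, the matrix $\Pi\Sigma(I-\Pi)$ has rank at most one. The span of residual eigenvectors $b,b+1,b+2$ therefore contains a plane on which $\Pi\Sigma y=0$. On this plane,

$$
\big\|\{\Sigma-\tfrac12(\theta_b+\theta_{b+2})I\}y\big\|\le\tfrac12(\theta_b-\theta_{b+2})\|y\|.
$$

By the Courant–Fischer theorem, $\Sigma$ has two eigenvalues in $[\theta_{b+2},\theta_b]$. Cauchy interlacing gives $\theta_{b+2}\ge\lambda_{a+b+2}$, so both have index at most $a+b+2$. Hence $\theta_b-\theta_{b+2}\ge(a+b+2)^{-\alpha-1}$, and one of the two consecutive gaps is at least half of this. ∎
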